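\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\Cs}{\mathrm{C}^{\mathrm{st}}}
\newcommand{\Cm}{\mathrm{C}^{\mathrm{mob}}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\out}{\operatorname{out}}

\begin{document}

\title{The Price of Mobility in\\ Multishot Network Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error communication over many uses of a network in which an adversary corrupts up to $t$ vulnerable edges per round and the nodes may process all rounds jointly. The two-relay networks of Family $\fE$ have multishot capacity $1$ if the attacked edges are fixed. If the adversary can change them in every round, we prove that the capacity over the binary alphabet is $(\log t)^{-1+o(1)}$, although each single cut supports rate $1$. The upper bound holds for all codes and any number of rounds, and a second family attains it up to a constant factor. The lower bound holds for every single-terminal network with a positive Singleton bound. Over a fixed alphabet with at least three symbols, Family $\fE$ supports rate $\Omega(1/\log\log t)$. This is optimal up to a factor $O(\log\log\log t)$ for polynomially many rounds, and for any number of rounds among repetition codes.
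\end{abstract}

\section{Introduction}

Ravagnani and Kschischang~\cite{RK} developed a framework for networks in which an adversary can corrupt only a prescribed set of edges, and they proved a Singleton Cut-Set Bound for it. Beemer, K{\i}l{\i}\c{c} and Ravagnani~\cite{BR,BKR} showed that this bound is not always attained and that intermediate nodes may have to decode. They singled out five families of networks as test cases. In Family $\fE$, the source has $2t+1$ vulnerable edges, split between two relays with one outgoing edge each. Its one-shot capacity was recently determined in~\cite{HKKR}.

Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS} asked what changes when such a network is used repeatedly. They distinguished a \emph{static} adversary, who attacks the same edges in all rounds, from a \emph{mobile} one, who may choose new edges each time. They proposed to find the multishot capacities of the five families, together with a multishot bound involving two cuts. The sequel~\cite{CMRS} extends the Double Cut-Set Bound of~\cite{BKR}. For Family $\fE$ with round-by-round network codes, it reports a gain against the static adversary and none against the mobile one.

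This leaves open how much of the difference is caused by mobility itself. A relay with memory can list decode a long block and then spend its output on the few rounds that matter, so one might expect it to recover most of the static capacity. We allow the nodes unlimited memory and show that almost all of the capacity can still be lost.

We write $\Cs$ and $\Cm$ for the multishot capacities against the two adversaries, and $\Cm_i$ for the best rate in $i$ rounds against the mobile one. Let $\fG_t$ be obtained from $\fE_t$ by letting the larger relay forward all its inputs. Both networks have $\Cs=1$. Logarithms are in base $2$.

\begin{theorem}\label{thm:main}
Fix the alphabet size $q$, allow the nodes to have memory, and let $t\to\infty$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Every single-terminal network with a positive Singleton Cut-Set Bound has $\Cm\ge(1-o(1))/\log t$.
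\item If $q=2$, then
\[
\frac{1-o(1)}{\log t}\le\Cm(\fE_t)\le\Cm(\fG_t)=\Theta\Big(\frac{\log\log t}{\log t}\Big).
\]
\item Let $q\ge3$ and $i\ge(\log t)^2$. Then $\Cm_i(\fE_t)=\Omega(1/\log\log t)$. If also $i\le t^c$ for a fixed $c$, then
\[
\Cm_i(\fE_t)=O\Big(\frac{\log\log\log t}{\log\log t}\Big).
\]
The rate of repetition codes obeys this upper bound for every $i$.
\end{enumerate}
\end{theorem}

Thus, over the binary alphabet, Family $\fE$ has the smallest positive mobile capacity of any single-terminal network with adversarial power $t$, up to a factor $O(\log\log t)$. Applying a point-to-point bound to a single cut cannot detect this. The source cut of $\fE_t$ supports rate $1$ by majority decoding, and every other cut contains a reliable edge.

Our main tool is a Bottleneck Bound (Theorem~\ref{thm:bottleneck}), which is not limited to these two families. It also gives binary networks with arbitrarily large static capacity and arbitrarily small mobile capacity. For $q\ge3$ we do not prove that the rate tends to $0$ when both the code and the number of rounds are unrestricted.

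Section~\ref{sec:model} fixes the model, and Section~\ref{sec:static} treats the static adversary. Sections~\ref{sec:lower} and~\ref{sec:upper} give the schemes and the upper bounds for the mobile adversary. Section~\ref{sec:open} lists open questions.

\section{Network Decoding with Memory}\label{sec:model}

Let $\mA$ be an alphabet of size $q\ge2$. A \textbf{network} $\mN$ is a finite directed acyclic multigraph with a source $S$, which has no incoming edges, and a single terminal $T$, which has no outgoing edges. It comes with a set $\mU$ of \textbf{vulnerable} edges and an \textbf{adversarial power} $t\ge1$. We let $\out(S)$ be the set of edges leaving $S$ and put $n=|\out(S)|$.

In $i$ rounds, each edge carries a word of $\mA^i$. An \textbf{outer code} is a nonempty set $C\subseteq(\mA^n)^i$. For $x\in C$, the vector sent by $S$ in round $j\in[i]=\{1,\dots,i\}$ is $x_j\in\mA^n$. We call $C$ a \textbf{repetition code} if all these vectors are constant. A \textbf{network code} assigns to each intermediate node an arbitrary function from its incoming words to its outgoing words. Round-by-round network codes are a special case, so our upper bounds apply to them too. Our schemes use memory.

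The adversary knows the codes and the message. It may replace symbols on edges of $\mU$, subject to one of the two rules of~\cite{CMRS}.
\begin{enumerate}[label=A.\arabic*,leftmargin=*]
\item\label{A1} (static) All corrupted symbols lie on one set of at most $t$ edges.
\item\label{A2} (mobile) For each $j\in[i]$, the $j$-th symbol is corrupted on at most $t$ edges.
\end{enumerate}
The adversary is never obliged to change a symbol.

\begin{definition}
An outer code is \textbf{unambiguous} for a network code if no two distinct codewords can lead to the same words at $T$. The \textbf{$i$-shot capacities} $\Cs_i(\mN)$ and $\Cm_i(\mN)$ are the largest rates $\frac1i\log_q|C|$ of unambiguous codes in Scenarios~\ref{A1} and~\ref{A2}. The \textbf{multishot capacities} $\Cs(\mN)$ and $\Cm(\mN)$ are their suprema over $i$.
\end{definition}

Clearly $\Cm\le\Cs$. The Singleton Cut-Set Bound of~\cite{RK} is the minimum of
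$|E\setminus\mU|+\max\{0,|E\cap\mU|-2t\}$
over the edge-cuts $E$ between $S$ and $T$. It is positive exactly when every edge-cut contained in $\mU$ has at least $2t+1$ edges.

As in~\cite{BKR}, the \textbf{two-level network} $([a_1,\dots,a_m],[b_1,\dots,b_m])$ has relays $V_1,\dots,V_m$, with $a_\ell$ edges from $S$ to $V_\ell$ and $b_\ell$ edges from $V_\ell$ to $T$. We always take $\mU=\out(S)$ in such a network, so processing whole blocks costs only a delay. Our two families, both with adversarial power $t$, are
\[
\fE_t=([t,t+1],[1,1]),\quad \fG_t=([t,t+1],[1,t+1]).
\]
By~\cite[Theorem~3.8]{HKKR}, one use of $\fE_t$ cannot separate two messages if $q\le t+1$. In that range, round-by-round network codes have rate $0$ in Scenario~\ref{A2} for every $i$.

For $u,v\in\mA^n$, we write $d(u,v)$ for the Hamming distance and $\agr(u,v)=n-d(u,v)$. The binary entropy function is $H$.

\section{Multishot Regime I}\label{sec:static}

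Against a static adversary, one reliability value per relay suffices for the whole block. The following is an application of Forney's generalized minimum distance decoding~\cite{Forney}.

\begin{proposition}\label{prop:static}
For every alphabet and all $t\ge k\ge1$, the network $([t,t+2k-1],[k,k])$ has $\Cs\ge k$. Moreover, $\Cs(\fE_t)=\Cs(\fG_t)=1$.
\end{proposition}
\begin{proof}
Let $i$ be large, and let $Q$ be the largest power of $2$ with $Q\le q^i/(t+k+1)$. Identify $\mathbb{F}_Q$ with a subset of $\mA^i$. The source uses an $[n,k]$ Reed--Solomon code over $\mathbb{F}_Q$. Its restrictions to the two relays have minimum distances $d_1=t-k+1$ and $d_2=t+k$. Relay $V_\ell$ finds a codeword nearest to its input, at distance $\rho_\ell$ say. It reports this codeword with the weight $g_\ell=\max\{0,d_\ell-2\rho_\ell\}$. There are at most $Q^k(t+k+1)\le q^{ik}$ reports.

Suppose that $e_\ell$ inputs of $V_\ell$ are corrupted. If its report is correct, then $d_\ell-2e_\ell\le g_\ell$. Otherwise $e_\ell\ge\max\{\rho_\ell,d_\ell-\rho_\ell\}$, and so $d_\ell-2e_\ell\le-g_\ell$. Since $\sum_\ell(d_\ell-2e_\ell)\ge1$, a report of maximum weight is correct. The rate tends to $k$ as $i\to\infty$.

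The case $k=1$ gives the lower bound for $\fE_t$ and $\fG_t$. In these networks, two codewords that agree on one source edge in all rounds can be confused. Hence $|C|\le q^i$.
\end{proof}

\section{Multishot Regime II: Schemes}\label{sec:lower}

From now on we work in Scenario~\ref{A2}. This section proves the three lower bounds of Theorem~\ref{thm:main}.

\subsection{Arbitrary Networks}

\begin{proposition}\label{prop:universal}
Suppose that every edge-cut of $\mN$ contained in $\mU$ has at least $2t+1$ edges. If $q^i>(2t+1)i$, then $\Cm_i(\mN)\ge1/(i\log q)$.
\end{proposition}
\begin{proof}
Give capacity $1$ to the edges of $\mU$ and capacity $2t+1$ to the others. By the max-flow min-cut theorem there is an integral flow $\varphi$ of value $2t+1$. We ignore the edges with $\varphi(e)=0$.

Each remaining edge $e$ carries an integer \emph{load} between $0$ and $\varphi(e)i$. On a vulnerable edge, the load is the number of occurrences of a fixed symbol in the word. On any other edge it is encoded injectively, which is possible because $q^i>(2t+1)i$.

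To send $\varepsilon\in\{0,1\}$, the source puts the load $\varepsilon\varphi(e)i$ on each of its edges $e$. Each intermediate node adds its incoming loads and distributes the sum over its outgoing edges. Flow conservation lets it respect the bounds $\varphi(e)i$. A corrupted symbol changes a load by at most $1$, and at most $ti$ symbols are corrupted. The total load at $T$ is therefore within $ti$ of $\varepsilon(2t+1)i$, and it determines $\varepsilon$.
\end{proof}

For fixed $q$ we can take $i=(1+o(1))\log_qt$. This proves Theorem~\ref{thm:main}(1).

\subsection{Family $\fE$ over Nonbinary Alphabets}

Reporting an exact count takes about $\log t$ bits. When $q\ge3$, we show that approximate counts suffice in all but a bounded number of rounds.

Let $P=(P_1,\dots,P_m)$ be a sequence of two-element subsets of $\mA$. Call $c,c'\in\mA^m$ \textbf{$P$-equivalent} if $\{c_j,c_j'\}=P_j$ whenever $c_j\ne c_j'$. This is an equivalence relation.

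\begin{lemma}\label{lem:code}
Let $q\ge3$. There is a set $C_0\subseteq\mA^m$ of size at least $\lfloor(q/2)^{m/3}\rfloor-16$ such that, for every $P$, at most $32$ words of $C_0$ are $P$-equivalent to another word of $C_0$.
\end{lemma}
\begin{proof}
Draw $M=\lfloor(q/2)^{m/3}\rfloor$ independent uniform words in order. Given the earlier words, a word is $P$-equivalent to a specified earlier one with probability at most $(2/q)^m$. So the probability that, for some $P$, there are $17$ words each equivalent to an earlier word is at most
\[
q^{2m}M^{34}(2/q)^{17m}\le\big(q^2(q/2)^{-17/3}\big)^m<1.
\]
Take an outcome in which this does not happen, and delete the at most $16$ repeated words.
\end{proof}

\begin{theorem}\label{thm:ternary}
Let $q\ge3$ and $\Lambda=2\log(t+1)+2$. Then
\[
\Cm(\fE_t)\ge\frac{\log(q/2)}{3\log(q^2\Lambda)}.
\]
For fixed $q$, $t\to\infty$ and $i\ge(\log t)^2$, we have $\Cm_i(\fE_t)=\Omega(1/\log\log t)$. Both bounds are obtained with repetition codes.
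\end{theorem}
\begin{proof}
The messages are the words $c\in C_0$. In round $j\le m$ the source sends $c_j$ on all its edges, and in later rounds it sends a fixed symbol.

Consider a relay $V$ of indegree $a_V$ and a round $j\le m$. Let $N_V(\alpha)$ be the number of its inputs equal to $\alpha$. Let $p_V$ and $p'_V$ be the most frequent and second most frequent symbols, with ties broken in a fixed way, and put $\nu_V=a_V-N_V(p_V)$. The relay reports $p_V$, $p_V'$ and $\lfloor2\log\nu_V\rfloor$, with a special value for $\nu_V=0$.

Let $P^V$ be its sequence of sets $\{p_V,p_V'\}$. Call a round \emph{critical} for $V$ if it is the first position in which some two $P^V$-equivalent words of $C_0$ differ. There are at most $\binom{32}{2}<500$ such rounds. For each of them, $V$ also reports the index of the round and the exact values $N_V(p_V)$ and $N_V(p'_V)$. The number of possible reports is at most
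\begin{equation}\label{eq:reports}
(q^2\Lambda)^m\big(1+m(t+2)^2\big)^{500}.
\end{equation}

Suppose that two messages $c\ne\tilde c$ lead to the same reports. We mark the quantities of the second transmission with a tilde. Fix a round with $\alpha=c_j\ne\tilde c_j=\tilde\alpha$. We claim that $\{\alpha,\tilde\alpha\}=\{p_V,p'_V\}$ for each relay $V$.

By symmetry, it is enough to rule out $\alpha\notin\{p_V,p'_V\}$. In that case $N_V(\alpha)\le\min\{\nu_V/2,a_V/3\}$. Let $W$ be the other relay, and put $\delta_V=t+1-a_V$ and $\delta_W=t+1-a_W$. One of these is $0$ and the other is $1$. At least $t+1$ edges are correct, so
\[
a_W-N_W(\alpha)\le N_V(\alpha)-\delta_W\le a_W/3 .
\]
Hence $p_W=\alpha$ and $\nu_W\le\nu_V/2-\delta_W$. Since the reports coincide, $\tilde N_W(\tilde\alpha)\le\tilde\nu_W\le\sqrt2\,\nu_W$. Counting the correct edges of the second transmission now gives
\[
\tilde\nu_V\le a_V-\tilde N_V(\tilde\alpha)\le\tilde N_W(\tilde\alpha)-\delta_V<\nu_V/\sqrt2 .
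\]
Then the two reports of $V$ differ. This contradiction proves the claim.

It follows that $c$ and $\tilde c$ are $P^V$-equivalent for both relays, so the first round in which they differ is critical for both. In that round the counts of $\alpha$ and $\tilde\alpha$ are the same in the two transmissions. Each of these symbols then occurs on at least $t+1$ of the $2t+1$ edges, which is impossible.

The code is therefore unambiguous whenever \eqref{eq:reports} is at most $q^i$. Letting $m\to\infty$ gives the first bound. For the second, take $m=\lfloor i\log q/(2\log(q^2\Lambda))\rfloor$. For large $t$ and $i\ge(\log t)^2$, both factors of \eqref{eq:reports} are at most $q^{i/2}$, and $\log|C_0|=\Omega(m)$.
\end{proof}

In particular, an alphabet of size about $\log t$ already gives a rate bounded away from $0$. A single shot needs $q\ge t+2$ to send even one bit.

\subsection{Family $\fG$ over the Binary Alphabet}

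The next scheme is not a repetition code. Its first rounds give $V_1$ a short list containing one member of every pair of messages that could be confused.

\begin{theorem}\label{thm:G}
For $q=2$,
\[
\Cm(\fG_t)\ge\min\Big\{\frac16\log\frac87,\ \frac12H\Big(\frac1{30\log(t+1)}\Big)\Big\}.
\]
\end{theorem}
\begin{proof}
Let $i=2m$ and $k=\lfloor m/(30\log(t+1))\rfloor$. We use $M=\min\{\lfloor(8/7)^{m/3}\rfloor,\binom mk\}$ messages. Give them distinct words $c(x)\in\{0,1\}^m$ of weight $k$, and independent uniform labels $\alpha(x),\gamma(x)\in\{0,1\}^m$. For $z\in\{0,1\}^m$, let $\Gamma_z$ be the graph in which distinct messages $x,x'$ are adjacent unless some $j$ satisfies
\begin{equation}\label{eq:pattern}
\gamma_j(x)\ne\gamma_j(x'),\qquad\alpha_j(x)=\alpha_j(x')\ne z_j .
\end{equation}
A pair is adjacent with probability $(7/8)^m$, and disjoint pairs are independent. So some $\Gamma_z$ has a matching of size $16$ with probability at most
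\[
2^mM^{32}(7/8)^{16m}\le\big(2\,(7/8)^{16/3}\big)^m<1 .
\]
Fix labels for which this does not happen. Each $\Gamma_z$ then has a vertex cover $R_z$ of size at most $30$.

For $j\le m$, the source sends $\alpha_j(x)$ on all edges to $V_1$ and $\gamma_j(x)$ on all edges to $V_2$ in round $j$. It sends $c_j(x)$ on every edge in round $m+j$. Relay $V_2$ forwards its input. Relay $V_1$ sets $z_j=1$ if more than $t/2$ of its inputs in round $j$ are ones, and $z_j=0$ otherwise. It reports $z$. It also reports the number of ones it received in round $m+j$ whenever $c_j(x)=1$ for some $x\in R_z$. There are at most $2^m(t+1)^{30k}\le2^i$ reports.

Suppose that $x\ne x'$ lead to the same words at $T$, and that \eqref{eq:pattern} holds for some $j$. In round $j$, the two transmissions together have at least $2t+2$ correct edges, of which exactly $t+1$ enter $V_2$. So in one of them $V_1$ receives $\alpha_j(x)$ more than $t/2$ times. This forces $z_j=\alpha_j(x)$, a contradiction.

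Thus $x$ and $x'$ are adjacent in $\Gamma_z$, and we may assume $x\in R_z$. Choose $j$ with $c_j(x)=1$ and $c_j(x')=0$. The total number of ones delivered in round $m+j$ is the same in both transmissions. It is at least $t+1$ in the first and at most $t$ in the second, which is impossible. Letting $m\to\infty$ completes the proof.
\end{proof}

\section{Multishot Regime II: Upper Bounds}\label{sec:upper}

\subsection{The Bottleneck Bound}

In this subsection and the next, $\mN$ is any network with $\out(S)\subseteq\mU$ and $n=2t+s$, where $s\ge1$.

\begin{definition}
Let $a\le t$. An \textbf{$(a,b)$-bottleneck} consists of a set $B\subseteq\out(S)$ of $a$ edges and a set $K$ of $b$ edges with the following properties. Every path from an edge of $B$ to $T$ meets $K$, and every path from $S$ to an edge of $K$ starts in $B$.
\end{definition}

For example, the incoming and outgoing edges of $V_1$ form a $(t,1)$-bottleneck in $\fE_t$ and in $\fG_t$. Our goal is the following result.

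\begin{theorem}[Bottleneck Bound]\label{thm:bottleneck}
For all $q,b,s$ there are constants $c,a_0$ such that the following hold for every $i\ge1$ whenever $\mN$ has an $(a,b)$-bottleneck with $a\ge a_0$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $q=2$, then $\Cm_i(\mN)\le c\,\dfrac{\log\log a}{\log a}$.
\item For any $q$,
\[
\Cm_i(\mN)\le c\,\frac{\log\log\log a+\log i/\log n}{\log\log a}.
\]
\item For any $q$, every unambiguous repetition code has rate at most $c\log\log\log a/\log\log a$.
\end{enumerate}
\end{theorem}

The attack starts from one codeword $x$ and adds a variable amount of noise on $B$ in each round. The bottleneck cannot distinguish all these noise patterns. We find two that it confuses, the second being noisier than the first in almost every round. We then explain the second as a corruption of another codeword $x'$.

We only corrupt edges of $\out(S)$. The words on $K$ are then a function $f$ of the words delivered on $B$, and $f$ takes at most $q^{bi}$ values. The words at $T$ are determined by the value of $f$ and the words delivered on $\out(S)\setminus B$.

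\begin{lemma}\label{lem:confuse}
Let $x,x',y,y'\in(\mA^n)^i$, where $y$ and $y'$ agree with $x$ outside $B$. Suppose that $f(y|_B)=f(y'|_B)$ and
\begin{equation}\label{eq:confuse}
\agr(y'_j,x'_j)\ge s+d(y_j,x_j)\quad\text{for all }j\in[i].
\end{equation}
Then $x$ and $x'$ can lead to the same words at $T$.
\end{lemma}
\begin{proof}
Fix $j$ and let $e=d(y_j,x_j)$. Let $e'$ be the distance between $y_j'$ and $x_j'$ on $B$, and let $g$ be the distance between $x_j$ and $x'_j$ outside $B$. We have $e,e'\le a\le t$, and \eqref{eq:confuse} says that $g\le(t-e)+(t-e')$. So there is a vector $z_j$ on $\out(S)\setminus B$ within distance $t-e$ of $x_j$ and $t-e'$ of $x'_j$ on those edges. The adversary turns $x$ into $(y|_B,z)$ and $x'$ into $(y'|_B,z)$.
\end{proof}

The next lemma provides the two noise patterns. Its first step is the projection argument of Raz and McKenzie~\cite{RM}.

\begin{lemma}\label{lem:monotone}
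Let $L\ge2$, and let $W\subseteq\{0,\dots,L-1\}^i$ have size at least $L^iq^{-bi}$. Put
\begin{equation}\label{eq:beta}
\beta=\frac{2b\log q}{\log L}+\frac1{\sqrt L}.
\end{equation}
Then there are $w,w'\in W$ with $w_j<w'_j$ for all but at most $\beta i$ indices $j$.
\end{lemma}
\begin{proof}
Write $W_J$ for the projection of $W$ onto $J\subseteq[i]$. Start with $J=[i]$, and delete an index $j$ from $J$ as long as there is one with $|W_{J\setminus\{j\}}|>|W_J|/\sqrt L$. After $r$ deletions,
\[
L^{i-r}\ge|W_J|\ge L^{i-r/2}q^{-bi},
\]
so $r\le2bi\log q/\log L$.

For the final $J$ and each $j\in J$, split $W_J$ into \emph{lines}, that is, classes of points that agree outside coordinate $j$. Let $\sigma_j$ move each point to the next higher point of its line, and the highest point to the lowest. This is a permutation of $W_J$ that changes only coordinate $j$. It increases that coordinate at all but $|W_{J\setminus\{j\}}|\le|W_J|/\sqrt L$ points.

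Apply the maps $\sigma_j$, $j\in J$, one after another to a uniform point of $W_J$. Every intermediate point is uniform, so the expected number of coordinates that fail to increase is at most $i/\sqrt L$. Choose a starting point that does at least this well, and lift it and its final image to $W$.
\end{proof}

The noise has to be chosen before $x'$ is known. We therefore need more noise to bring us closer to an arbitrary distant vector.

\begin{definition}
An \textbf{$(L,h,\eta)$-ladder} at $u\in\mA^n$ is a random sequence $\xi^0,\dots,\xi^{L-1}\in\mA^n$ with two properties. Each $\xi^w$ agrees with $u$ outside $B$ and satisfies $d(\xi^w,u)\le h$. For every $v\in\mA^n$ with $\agr(u,v)<2h+s$, with probability at least $1-\eta$,
\begin{equation}\label{eq:ladder}
\agr(\xi^{w'},v)\ge s+d(\xi^w,u)\quad\text{for all }w<w'.
\end{equation}
\end{definition}

If $\agr(u,v)\ge2h+s$, the inequality in \eqref{eq:ladder} holds for all $w$ and $w'$ by the triangle inequality. The two growth rates in Theorem~\ref{thm:bottleneck} come from the ladder lengths below.

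\begin{lemma}\label{lem:ladders}
Fix $q$ and $s$, and let $a\to\infty$. At every $u\in\mA^n$ there is an $(L,h,\eta)$-ladder with parameters independent of $u$, where $h=O(a^{1/4})$, $\eta=O(a^{-1/8})$, and
\[
L=\begin{cases}\lfloor a^{1/4}\rfloor&\text{if }q=2,\\ \lfloor\log a/(8\log(4q))\rfloor&\text{if }q\ge3.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $q=2$ and $h=(L-1)s$. Choose a uniform sequence of $h$ distinct edges of $B$, and obtain $\xi^w$ from $u$ by flipping the first $ws$ of them. If $\agr(u,v)<2h+s$, then $u$ and $v$ differ on all chosen edges except with probability at most $h(2h+s)/a=O(a^{-1/2})$. When they do, $\agr(\xi^{w'},v)\ge w's\ge s+ws$ for $w<w'$.

Let $q\ge3$. Put $h_w=(4q)^w\lceil a^{1/8}\rceil$ and $h=h_{L-1}\le a^{1/4}$. Obtain $\xi^w$ from $u$ by writing independent uniform symbols on the first $h_w$ edges of $B$. For $w'\ge1$, the number of these symbols of $\xi^{w'}$ that agree with $v$ is binomial with mean $4h_{w'-1}$. By Chebyshev's inequality, it is below $2h_{w'-1}$ with probability at most $1/h_{w'-1}$. These probabilities sum to at most $2/h_0$. For large $a$ we have $2h_{w'-1}\ge s+h_w$ whenever $w<w'$, which gives \eqref{eq:ladder}.
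\end{proof}

For a given $x'$ the ladders may fail in about $\eta i$ rounds, while Lemma~\ref{lem:confuse} allows no failure. To handle arbitrarily large $i$, we use a form of McDiarmid's clutter percolation comparison~\cite{McD}.

\begin{lemma}\label{lem:compare}
Let $\xi_1,\dots,\xi_i$ be independent random variables, and let $(D_v)_{v\in X}$ be a finite family of subsets of $[i]$. For $j\in D_v$, let $F_{v,j}$ be an event determined by $\xi_j$, of probability at most $\eta\le1$. Let $Z\subseteq[i]$ contain each index independently with probability $\eta$. Then
\[
\Pr\Big[\bigcap_{v\in X}\bigcup_{j\in D_v}F_{v,j}\Big]\le\Pr[Z\text{ meets every }D_v].
\]
\end{lemma}
\begin{proof}
Take $Z$ independent of the $\xi_j$. For $j=1,\dots,i$ in turn, replace all the events $F_{v,j}$ by $\{j\in Z\}$. We show that no step decreases the probability of the intersection.

Condition on all the randomness at indices other than $j$. Let $X'$ be the set of those $v$ for which no event at another index occurs. If $X'$ is empty, the conditional probability is $1$ before and after the step. If $j\notin D_v$ for some $v\in X'$, it is $0$ before and after. Otherwise it is at most $\eta$ before and equal to $\eta$ after.
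\end{proof}

\subsection{Proof of the Bottleneck Bound}

Put $\mu=2h+s$, and for codewords $x,x'$ let
\[
D(x,x')=\{j\in[i]:\agr(x_j,x'_j)<\mu\}.
\]
We show that a small set of rounds separates each codeword from all the others. Such sets resemble the teaching sets of learning theory~\cite{GK}.

\begin{proposition}\label{prop:witness}
Suppose that there is an $(L,h,\eta)$-ladder at every vector, that $\beta\le1/4$ in \eqref{eq:beta}, and that $\eta\le\beta^2/8$. Let $C$ be unambiguous and $k=\lfloor\beta i\rfloor$. Then for every $x\in C$ there is a set of $2k$ rounds that meets $D(x,x')$ for all $x'\in C\setminus\{x\}$.
\end{proposition}
\begin{proof}
Suppose that some $x$ has no such set. For each $I\subseteq[i]$ of size $k$, let
\[
X_I=\{x'\in C\setminus\{x\}:D(x,x')\cap I=\emptyset\}.
\]
No set of at most $k$ rounds meets $D(x,x')$ for all $x'\in X_I$. Indeed, its union with $I$ would meet $D(x,x')$ for all $x'\ne x$.

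Choose independent ladders $\xi_j$ at the vectors $x_j$. Call $x'$ \emph{spoiled} if, for some $j\in D(x,x')$, the ladder $\xi_j$ violates \eqref{eq:ladder} for $v=x'_j$. By Lemma~\ref{lem:compare}, the probability that all of $X_I$ is spoiled is at most $\Pr[|Z|>k]\le\binom i{k+1}\eta^{k+1}$. Since $\beta i<k+1\le i$, the sum of these bounds over all $I$ is
\[
\binom ik\binom i{k+1}\eta^{k+1}\le\Big(\frac{\mathrm{e}^2\eta}{\beta^2}\Big)^{k+1}<1 .
\]
We can therefore fix the ladders so that every $X_I$ contains a codeword that is not spoiled.

For $w\in\{0,\dots,L-1\}^i$, let $y(w)=(\xi_1^{w_1},\dots,\xi_i^{w_i})$. The map $w\mapsto f(y(w)|_B)$ has a fiber of size at least $L^iq^{-bi}$. Lemma~\ref{lem:monotone} gives $w,w'$ in this fiber and a set $I$ of size $k$ such that $w_j<w_j'$ for all $j\notin I$. Pick $x'\in X_I$ that is not spoiled.

We check \eqref{eq:confuse} for $y=y(w)$ and $y'=y(w')$. If $j\notin D(x,x')$, it follows from the triangle inequality. If $j\in D(x,x')$, then $j\notin I$, so $w_j<w'_j$ and it follows from \eqref{eq:ladder}. By Lemma~\ref{lem:confuse}, the code is not unambiguous.
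\end{proof}

It remains to count the codewords that share a separating set. Part (1) below is a fractional packing argument in the sense of Shannon~\cite{Shannon}. Narang and Tang~\cite{NT} study a closely related problem for unit vectors by semidefinite methods.

\begin{lemma}\label{lem:packing}
Let $m\ge1$ and $X\subseteq(\mA^n)^m$. Suppose that any two distinct $x,x'\in X$ satisfy $\agr(x_j,x_j')<\mu$ for some $j$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $q=2$ and $\mu\le\sqrt n/2$, then $|X|\le11^m$.
\item If $\mu\le\sqrt n/q$ and $r=\lceil2\log(2m)/\log n\rceil$, then $|X|\le2q^{rm}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A sum $\Sigma$ of $n$ independent uniform signs has $\mathbb{E}\Sigma^2=n$ and $\mathbb{E}\Sigma^4\le3n^2$. The Paley--Zygmund inequality and symmetry give $\Pr[\Sigma\ge\sqrt n/2]\ge3/32>1/11$. Choose $z\in(\mA^n)^m$ uniformly. For each $x\in X$, the event that $\agr(x_j,z_j)\ge(n+\mu)/2$ for all $j$ has probability at least $11^{-m}$. These events are pairwise disjoint by the hypothesis on $X$.

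(2) In each round, sample $r$ positions independently and uniformly. Independently of these, draw $x,x'$ independently and uniformly from $X$. Let $E$ be the event that $x$ and $x'$ agree at all sampled positions. Let $E_j$ be the event that they agree at all sampled positions outside round $j$.

Once the positions are fixed, $E_j$ says that $x$ and $x'$ lie in the same class of a partition of $X$. Passing to $E$ splits each class into at most $q^r$ parts. The Cauchy--Schwarz inequality thus gives $\Pr[E_j]\le q^r\Pr[E]$, and likewise $\Pr[E]\ge q^{-rm}$. Therefore
\begin{align*}
\Pr[E,\ \agr(x_j,x'_j)<\mu]&\le(\mu/n)^r\Pr[E_j]\\
&\le n^{-r/2}\Pr[E]\le\frac{\Pr[E]}{2m}.
\end{align*}
Summing over $j$ shows that $\Pr[E,\ x\ne x']\le\Pr[E]/2$. Hence $1/|X|=\Pr[x=x']\ge q^{-rm}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bottleneck}]
Use the ladders of Lemma~\ref{lem:ladders}. Then $\beta=\Theta(1/\log a)$ for $q=2$, and $\beta=\Theta(1/\log\log a)$ for $q\ge3$. For large $a$ we have $\beta\le1/4$, $\eta\le\beta^2/8$ and $\mu\le\sqrt n/q$.

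Let $C$ be unambiguous and apply Proposition~\ref{prop:witness}. If $k=0$, it gives $|C|=1$. Otherwise at least $|C|/\binom i{2k}$ codewords have the same separating set. Their restrictions to this set are distinct and form a set $X$ as in Lemma~\ref{lem:packing}, with $m=2k\le2\beta i$. Hence
\[
\log|C|\le iH(2\beta)+\log|X|.
\]
For $q=2$ we have $\log|X|\le2\beta i\log11$. For any $q$ we have $\log|X|\le2\beta i(1+r\log q)$, where $r=O(1+\log i/\log n)$. For a repetition code, $|X|\le q^m$. Since $H(2\beta)=O(\beta\log(1/\beta))$, the three bounds follow.
\end{proof}

\subsection{Two-Level Networks}

Apply Theorem~\ref{thm:bottleneck} to $\fE_t$ and $\fG_t$, with $a=t$ and $b=s=1$. Together with Section~\ref{sec:lower}, this completes the proof of Theorem~\ref{thm:main}. In particular, $\fG_t$ shows that the binary Bottleneck Bound has the optimal order. We record two further consequences.

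\begin{corollary}
For every $k\ge1$ and $\varepsilon>0$ there is a two-level network with two relays that has $\Cs\ge k$ and $\Cm\le\varepsilon$ over the binary alphabet.
\end{corollary}
\begin{proof}
Take the network of Proposition~\ref{prop:static}. It has $s=2k-1$ and a $(t,k)$-bottleneck. Now let $t\to\infty$.
\end{proof}

\begin{corollary}
Let $q=2$ and fix $b$. Consider two-level networks with $n=2t+1$, at least two relays, and at most $b$ edges entering $T$. If $a$ is the second largest indegree of a relay, then $\Cm=(\log a)^{-1+o(1)}$ as $a\to\infty$.
\end{corollary}
\begin{proof}
Since $a\le t$, the upper bound follows from Theorem~\ref{thm:bottleneck}. For the lower bound, let $V_1$ have the largest indegree, and let $r\le ba$ be the total indegree of the other relays. The source sends one bit on all its edges in the first round. Relay $V_1$ reports its number of ones, clipped to the interval $[t-r,t+1]$, and the other relays report theirs exactly. These reports determine the majority and fit in $\lceil\log(r+2)\rceil$ rounds.
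\end{proof}

In one shot, repetition codes are optimal for $\fE_t$~\cite{HKKR}. We close by determining their asymptotic performance over many binary rounds.

\begin{proposition}\label{prop:rep}
Let $q=2$. An unambiguous repetition code for $\fE_t$ or $\fG_t$ has rate at most $1/\lfloor\log(t+1)\rfloor$.
\end{proposition}
\begin{proof}
Identify the code with a set $C\subseteq\{0,1\}^i$, and let $r=\lfloor\log(t+1)\rfloor$. To $(c^1,\dots,c^r)\in C^r$ associate $w=\sum_\ell2^{r-\ell}c^\ell\in\{0,\dots,t\}^i$, and an input of $V_1$ with $w_j$ ones in round $j$. If $|C|^r>2^i$, two tuples give the same output. Let $w,w'$ be their vectors, and let $c,c'$ be their entries at the first place where they differ. Whenever $c_j\ne c'_j$, the sign of $w_j-w_j'$ is that of $c_j-c'_j$.

In such a round, deliver to $V_2$ a vector with $t+1-\max\{w_j,w'_j\}$ ones. In every other round, deliver $t+1$ copies of $c_j$. The overall majorities are then $c$ with $w$, and $c'$ with $w'$. So $c$ and $c'$ can be confused.
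\end{proof}

The scheme of Proposition~\ref{prop:universal} can be run with a repetition code on these networks. The supremum of the rates of binary repetition codes is therefore $(1+o(1))/\log t$. By Theorem~\ref{thm:G}, they lose an unbounded factor on $\fG_t$.

\section{Open Questions and Future Work}\label{sec:open}

We do not know whether $\Cm(\fE_t)\to0$ for fixed $q\ge3$. The number of rounds enters our bound only through Lemma~\ref{lem:packing}(2). A bound $|X|\le\theta^m$ there, with $\theta$ depending only on $q$, would extend the upper bound in Theorem~\ref{thm:main}(3) to all $i$.

For $q=2$, a factor $\log\log t$ separates the two bounds for $\fE_t$. Theorem~\ref{thm:G} shows that any improvement in the order of the upper bound must use the bottlenecks at both relays. It would also be interesting to find the smallest positive mobile capacity of networks with several terminals.

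\end{document}
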